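# The Robustness of Nearest Neighbors Depends on the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee and Chaudhuri showed that $k_n$-nearest neighbors with $\log n\ll k_n\ll n$ is *neighborhood consistent*: it becomes both accurate and robust on regions that adapt to the data. We determine how far this guarantee extends beyond Euclidean distance. For noisy data on any curved manifold of codimension at least two, including any proper submanifold of a sphere, there is a dense set of norms under which no choice of $k_n=o(n)$ gives any robustness. Arbitrarily close to every data point lies a query whose $\Omega(n)$ nearest neighbors all carry the wrong label. We then locate the boundary of this phenomenon. For smooth, positively curved norms on $\mathbb R^d$, the guarantee holds for data of dimension greater than $d-2$ and can fail at $d-2$. For general norms the critical dimension is $d-1$. Finally, some choice of $k_n$ works for all distributions if and only if the balls of the norm have finite VC dimension. For a typical norm in dimension three or more, none does.

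## 1 Introduction

A robust classification problem consists of a data distribution and a metric that says which perturbations are small. The goal is a classifier that is correct on most inputs and stays correct on a region around them. In the formulation of Bhattacharjee and Chaudhuri [4], the region around $x$ consists of the points that are substantially closer to $x$ than to the other class. An algorithm is *neighborhood consistent* if it attains the Bayes accuracy in the large sample limit while being robust on these regions.

A central result of [4] is that $k_n$-nearest neighbors with $k_n=o(n)$ has this property when $k_n=\omega(\log n)$, and lacks it when $k_n=O(\log n)$. Their setting allows any metric on $\mathbb R^d$, but the proof uses a bound on the VC dimension of balls that is a Euclidean fact. One might expect this to be a technicality, since the *accuracy* of nearest neighbors converges under every norm [8, 17].

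In this work, we show that the conclusion itself fails for other norms, and that adding neighbors does not repair it. Take the two noisy circles used in the experiments of [4] and place them in $\mathbb R^3$. There are norms arbitrarily close to the Euclidean one under which, for every $k_n\to\infty$ with $k_n=o(n)$, the accuracy tends to the optimal $0.8$ while the robust accuracy tends to $0$. The same happens on every closed curve with nonzero curvature, and on every proper submanifold of a sphere (Theorem 4).

We next ask which data is safe. The answer is governed by its dimension, and our upper and lower bounds meet (Theorems 5, 6 and 8). For $d\ge3$ they read as follows.

| Class of norms on $\mathbb R^d$ | $\omega(\log n)$ neighbors always suffice for | Every $k_n=o(n)$ can fail for |
|---|---|---|
| Balls have finite VC dimension | all data | no data |
| Smooth and positively curved | dimension $>d-2$ | dimension $d-2$ |
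| Smooth, or arbitrary | dimension $>d-1$ | every dimension in $(0,d-1)$ |

In summary, our contributions are a linear lower bound on the number of neighbors, the critical data dimensions at which the requirement drops to logarithmic, and a characterization of the norms under which nearest neighbors can be neighborhood consistent. The positive results need a new argument, because they cover norms whose balls have infinite VC dimension. We also show that a known two-stage variant of nearest neighbors works under every norm.

Our examples limit what can be proved for general metrics. They are not practical attacks, since they use very high precision queries and leave the $\ell_p$ norms unaffected. We settle dimension exactly $d-1$ under arbitrary norms for positively curved hypersurfaces, and leave the rest of that endpoint open.

## 2 Preliminaries

Distances are measured in a norm $\|\cdot\|$ on $\mathbb R^d$, whose closed balls are denoted $B(x,r)$. The Euclidean norm is $|\cdot|$. A distribution $\mathcal D=(\mu,\eta)$ on $\mathbb R^d\times\{\pm1\}$ has marginal $\mu$ and $\eta(x)=\Pr[y=+1\mid x]$. Its Bayes accuracy is $A^*$. Let $\mu^+$, $\mu^-$ and $\mu^{1/2}$ be the subsets of the support on which $\eta$ is above, below and equal to $\frac12$. As in the proofs of [4], we assume that $\eta$ is continuous on the support. We also assume that $\mu^+$ and $\mu^-$ are nonempty.

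**Definition 1** ([4]). Let $0<\kappa<1$. For $x\in\mu^\pm$, the **robustness region** of $x$ is
$$V_x^\kappa=\{x':\|x-x'\|<\kappa\,\mathrm{dist}(x',\mu^\mp\cup\mu^{1/2})\}.$$
For $x\in\mu^{1/2}$, set $V_x^\kappa=\{x\}$. The **astuteness** of a classifier $f$ is
$$A_\kappa(f)=\Pr_{(x,y)\sim\mathcal D}[f(x')=y\text{ for all }x'\in V_x^\kappa].$$

**Definition 2** ([4]). An algorithm that outputs $f_n$ from $n$ independent samples is **neighborhood consistent for $\mathcal D$** if $A_\kappa(f_n)\to A^*$ in probability for every $0<\kappa<1$. It is **neighborhood consistent** if this holds for every $\mathcal D$.

**Nearest neighbors.** The $k$-nearest neighbor classifier takes a majority vote over the $k$ training points closest to the query. Distance ties are broken by index. We call $(k_n)$ **admissible** if $k_n/n\to0$ and $k_n/\log n\to\infty$.

**Norms.** A convex body is **positively curved** if its boundary is $C^2$ with positive principal curvatures. A norm is positively curved if its unit ball is, and **smooth** if it is $C^\infty$ away from the origin. The norms on $\mathbb R^d$ form a complete metric space under the distance $\sup_{x\ne0}\big|\log(\|x\|/\|x\|')\big|$. A property holds for a **typical** norm if it holds on a countable intersection of open dense sets.

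**Dimension.** A measure $\mu$ is **$s$-diffuse** if, for some $C$, we have $\mu(B(x,r))\le Cr^s$ for all $x$ and $r$. This is the sense of dimension used in the table. A bounded density on a compact $m$-dimensional submanifold is $m$-diffuse.

## 3 Norms Under Which Nearest Neighbors Is Not Robust

### 3.1 Data on Curved Manifolds

Balls meet a line in intervals, so data on a line behaves alike under all norms. A lower bound therefore needs some curvature, and the following amount is enough.

**Definition 3.** Let $M\subset\mathbb R^d$ be a compact $C^2$ submanifold of positive dimension, without boundary and possibly disconnected. It is **elliptic** if, for each $a\in M$, some linear function restricted to $M$ has a nondegenerate local maximum at $a$.

Closed curves with nowhere vanishing curvature are elliptic. So are all such submanifolds of the Euclidean unit sphere, since there $\langle a,x\rangle=1-|x-a|^2/2$. The definition thus covers manifold data with normalized features.

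**Theorem 4.** *Let $M\subset\mathbb R^d$ be elliptic of dimension at most $d-2$. Consider distributions $\mathcal D$ such that $\mu$ is non-atomic with support $M$, $0<\eta<1$, and $\mu(\mu^{1/2})=0$.*

1. *There is a dense set of norms with the following property. For every such $\mathcal D$ and every $r>0$, there is $c>0$ such that almost surely, for all large $n$, every $x\in M$ and both labels $y$, some point within distance $r$ of $x$ has label $y$ on all of its $\lceil cn\rceil$ nearest neighbors. In particular, for every $k_n=o(n)$ and every $\kappa$, the astuteness of $k_n$-nearest neighbors tends to $0$ almost surely.*

2. *Fix such a $\mathcal D$ and a sequence $k_n=o(n)$. For a typical norm, there is a sequence of sample sizes tending to infinity along which the astuteness tends to $0$ almost surely, for every $\kappa$.*

**Remarks:** In part 1 the norm depends only on $M$. It is fixed before the density, the labels, the sample and $k_n$ are chosen. One query defeats all $k\le cn$ at once, so it does not help to weight the neighbors, to tune $k$ in this range, or to choose it for each query as in [1]. Since $r$ is arbitrary, robustness at any fixed radius fails as well.

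The proof starts from an idea of Naszódi and Taschuk [15], which is to store different subsets in different slices of a convex body. We build convex surfaces whose tiny translations cut every subset out of any finite set in a given patch of $M$. We then graft countably many magnified copies of these surfaces onto an arbitrary unit ball.

### 3.2 Smooth Norms

Grafting creates corners, but the failure does not depend on them.

**Theorem 5.** *Let $d\ge3$, $0<\kappa<1$ and $0<\nu<\frac12$. There are a smooth norm and a distribution with $\eta\in\{\nu,1-\nu\}$ such that almost surely, for all large $n$ and all $k\le\nu n/3$, the $k$-nearest neighbor classifier has $A_\kappa=0$. Either of the following can be required in addition.*

1. *The norm is positively curved and arbitrarily close to the Euclidean norm in $C^J(S^{d-1})$, for any given $J$, and $\mu$ is uniform on two $(d-2)$-dimensional spheres.*
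2. *The marginal $\mu$ is $s$-diffuse, for any given $0<s<d-1$.*

## 4 When Logarithmically Many Neighbors Suffice

### 4.1 Sufficient Conditions on the Data

The dimensions in Theorems 4 and 5 are the critical ones.

**Theorem 6.** *Let $d\ge3$ and let $(k_n)$ be admissible. Then $k_n$-nearest neighbors is neighborhood consistent for $\mathcal D$ in each of the following cases.*

1. *The norm is arbitrary, and $\mu$ is $s$-diffuse for some $s>d-1$.*
2. *The norm is positively curved, and $\mu$ is $s$-diffuse for some $s>d-2$.*
3. *The norm is arbitrary, and $\mu$ has a bounded density on an elliptic hypersurface.*

**Remarks:** Case 1 holds because thin spherical shells have small mass. In cases 2 and 3, a single sphere may carry all of the data, so a different argument is needed. We show that if many points are shattered by nearly identical balls, then a constant fraction of them lie near a silhouette of the ball or near a place where its normal turns sharply. These sets behave like sets of dimension $d-2$, and a random sample has only boundedly many points near any one of them.

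Theorem 4 and case 3 together give an exact answer for curved manifolds.

**Corollary 7.** *Let $d\ge3$ and let $(k_n)$ be admissible. Suppose $\mu$ has a bounded positive density on an elliptic manifold $M$, $0<\eta<1$, and $\mu(\mu^{1/2})=0$. Then $k_n$-nearest neighbors is neighborhood consistent for $\mathcal D$ under every norm if and only if $M$ has codimension one.*

### 4.2 Necessary and Sufficient Conditions on the Norm

If the guarantee is to hold for all distributions, no norm has an intermediate requirement such as $k_n\gg\sqrt n$.

**Theorem 8.** *For a norm on $\mathbb R^d$, the following are equivalent.*

1. *For some sequence $(k_n)$, $k_n$-nearest neighbors is neighborhood consistent.*
2. *For every admissible $(k_n)$, $k_n$-nearest neighbors is neighborhood consistent.*
3. *The closed balls have finite VC dimension.*

*For $d\ge3$, a typical norm satisfies none of them.*

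Condition 3 holds for every norm in the plane, where the VC dimension is at most three [15]. It also holds for $\ell_p$ norms, polyhedral norms and real-analytic norms. Indeed, their balls form definable families in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [9], and such families have finite VC dimension [13]. Hence "smooth" cannot be strengthened to "analytic" in Theorem 5, and $d\ge3$ is necessary.

### 4.3 Relabeled Nearest Neighbors

The distributions in Section 3 are not hard to learn robustly. **Relabeled $k$-nearest neighbors** moves the query to its closest training point and returns the $k$-nearest neighbor prediction at that point. Rules of this kind have been used to speed up prediction [19].

**Proposition 9.** *For every norm and every admissible $(k_n)$, relabeled $k_n$-nearest neighbors is neighborhood consistent.*

The reason is that an adversary can now choose among only $n$ sets of voters.

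## 5 Related Work

Wang, Jha and Chaudhuri [18] show that nearest neighbors with constant $k$ is not robust under label noise, and that $k=\Omega(\sqrt{dn\log n})$ suffices in Euclidean space. Bhattacharjee and Chaudhuri treat a fixed robustness radius in [3], and introduce neighborhood consistency and the $\omega(\log n)$ bound in [4]. The implication $3\Rightarrow2$ of Theorem 8 is essentially their result, and Lemma 12 below is a short form of their argument. Chowdhury and Urner [7] propose a similar adaptive notion of robustness. Khoury and Hadfield-Menell [12] identify codimension as a source of adversarial examples, through a different mechanism.

Closest to our constructions is the work of Naszódi and Taschuk [15], who give a convex body in $\mathbb R^3$ whose translates have infinite VC dimension. Bhusal, Do, Merkurjev, Miller and Wojtowytsch [5] build on it to construct norms, in a study of distance-ball classifiers. The existence of balls of infinite VC dimension is therefore not our contribution. It says that specially chosen finite sets are shattered, and by Theorem 6 this alone does not decide what happens on a given distribution. Our lower bounds shatter a constant fraction of a random sample from a prescribed manifold, near each of its points.

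Nearest neighbors can lose even ordinary consistency in infinite dimensions [6]. In our examples the dimension is finite and only robustness is lost. Category arguments are classical in convexity [11], and the linear dependence step in Lemma 14 adapts the usual VC bound for linear classes [10].

## References

[1] A. Balsubramani, S. Dasgupta, Y. Freund and S. Moran. An adaptive nearest neighbor rule for classification. NeurIPS, 2019.

[2] A. S. Besicovitch and H. D. Ursell. Sets of fractional dimensions (V). *J. London Math. Soc.*, 1937.

[3] R. Bhattacharjee and K. Chaudhuri. When are non-parametric methods robust? ICML, 2020.

[4] R. Bhattacharjee and K. Chaudhuri. Consistent non-parametric methods for maximizing robustness. NeurIPS, 2021. arXiv:2102.09086.

[5] G. Bhusal, D. Do, E. Merkurjev, K. Miller and S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.

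[6] F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.*, 2006.

[7] S. Chowdhury and R. Urner. On the (un-)avoidability of adversarial examples. arXiv:2106.13326, 2021.

[8] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[9] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 1994.

[10] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.

[11] P. M. Gruber. Baire categories in convexity. In *Handbook of Convex Geometry*, 1993.

[12] M. Khoury and D. Hadfield-Menell. On the geometry of adversarial examples. arXiv:1811.00525, 2018.

[13] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 1992.

[14] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.

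[15] M. Naszódi and S. Taschuk. On the transversal number and VC-dimension of families of positive homothets of a convex body. *Discrete Math.*, 2010. arXiv:0907.5223.

[16] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge, 2014.

[17] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.

[18] Y. Wang, S. Jha and K. Chaudhuri. Analyzing the robustness of nearest neighbors to adversarial examples. ICML, 2018.

[19] L. Xue and S. Kpotufe. Achieving the time of 1-NN, but the accuracy of $k$-NN. AISTATS, 2018.

## Appendix A: Proofs

**Notation:** The *trace* of a ball on a finite set is its intersection with that set. We fix a convex $C^\infty$ function $\chi:\mathbb R\to\mathbb R$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and affine on $[1,\infty)$. The standard facts (F1)–(F5) are stated in Appendix B.

### A.1 A Perturbation That Stores Every Subset

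All of our constructions use the following lemma.

**Lemma 10.** *Let $\Sigma\subset\mathbb R^m$ be compact, $W:\Sigma\to\mathbb R$ continuous, $\epsilon>0$ and $J\ge1$. There are a $C^\infty$ function $P:\mathbb R^m\times\mathbb R\to[0,\infty)$ and positive sequences $t_l,\omega_l\to0$ such that:*

1. *$P(\xi,z)+\epsilon|\xi|^2$ is convex, and the derivatives of $P$ of orders $1,\dots,J$ are bounded by $\epsilon$.*
2. *$P(\xi,W(\xi))=0$ for $\xi\in\Sigma$, and $P(\xi,z)=0$ whenever $z\le\min W$.*
3. *For any disjoint compact $T,T'\subset\Sigma$, there are infinitely many $l$ for which $P(\xi,W(\xi)+t_l)$ is less than $\omega_l$ on $T$ and greater than $\omega_l$ on $T'$.*

*Proof.* Choose continuous $g_l:\Sigma\to[-1,1]$ such that, for any disjoint compact $T,T'$, infinitely many $g_l$ equal $1$ on $T$ and $-1$ on $T'$. To do so, take one Urysohn function for each disjoint pair of finite unions of closed rational balls, and list each infinitely often.

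Let $t_l=4^{-l}$. By extension and mollification, there are smooth functions $W_l\ge\min W$ on $\mathbb R^m$, constant outside a compact set, with
$$\big|W_l-W-t_l-\tfrac12t_lg_l\big|\le t_l/8\quad\text{on }\Sigma.\tag{1}$$
Define
$$P_l(\xi,z)=\chi(z-W_l(\xi)),\qquad P=\sum_{l\ge1}\sigma_lP_l,\qquad\omega_l=\sigma_l\,\chi(t_l/4).$$
Every derivative of $P_l$ of positive order is bounded. Choose $\sigma_l\in(0,2^{-l}]$ successively, so small that:

- the derivatives of $\sigma_lP_l$ of orders $1,\dots,J+l$ are at most $\epsilon2^{-l}$;
- $\sigma_l\,(\sup\chi')\,\sup\|\nabla^2W_l\|_{\mathrm{op}}\le\epsilon2^{-l}$;
- $\sigma_l\,\chi(\max W-\min W+1)\le2^{-l}\omega_j$ for all $j<l$.

Since $0\le P_l\le\chi(z-\min W)$, the series converges locally uniformly. The first condition makes $P$ smooth, with the stated derivative bounds. The Hessian of $P_l$ is a positive semidefinite matrix minus $\chi'\nabla^2W_l$, and this last term acts only on $\xi$. So the second condition completes property 1. Property 2 holds because $W_l\ge W$ on $\Sigma$ and $W_l\ge\min W$ everywhere.

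For property 3, take $l$ with $g_l=1$ on $T$ and $g_l=-1$ on $T'$, and put $z=W(\xi)+t_l$. On $T'$, (1) gives $z-W_l\ge3t_l/8$, so $P>\omega_l$. On $T$, it gives $W_l\ge z$, and also $W_j\ge W+3t_j/8\ge z$ for $j<l$. Only the terms with $j>l$ remain, and they sum to at most $\sum_{j>l}2^{-j}\omega_l<\omega_l$. ∎

### A.2 Proof of Theorem 4

**Lemma 11.** *Let $M$ be elliptic of dimension $m\le d-2$. A dense set of norms has the following property. For every $x\in M$ and $r>0$, there is a nonempty relatively open $I\subset M$ such that, for all finite $F\subset M$ and all $T\subset F\cap I$, some ball centered within distance $r$ of $x$ has trace $T$ on $F$.*

*Proof.* Smooth strictly convex norms are dense. So it suffices to start from the unit ball $K$ of such a norm and, given $0<\epsilon<\frac12$, to find a suitable symmetric convex body $K'$ with $(1-2\epsilon)K\subset K'\subset K$.

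*Step 1: disjoint caps.* For $a\in M$, let $U(a)$ be the set of unit normals $u$ at $a$ for which $\langle u,\cdot\rangle|_M$ has negative definite Hessian at $a$. This Hessian is $\langle u,\mathrm{II}_a\rangle$, where $\mathrm{II}$ is the second fundamental form. By compactness, $\mathrm{II}$ is bounded, and each $a$ has a unit normal whose Hessian is at most $-c_0\mathrm{Id}$, with $c_0>0$ independent of $a$. The normal space has dimension at least two. Hence every $U(a)$ contains a great circle arc of a fixed length $\ell\in(0,1)$.

Let $(a_l)$ list a countable dense subset of $M$, each point infinitely often. Choose successively $u_l\in U(a_l)$ and closed spherical discs $D_l$ centered at $u_l$, of positive radius at most $2^{-l}\ell/8$, so that all the discs $\pm D_l$ are disjoint. This is possible because the earlier discs cover at most half the length of the arc in $U(a_l)$.

Let $p(u)$ be the maximizer of $\langle u,\cdot\rangle$ on $K$. The map $p$ is an odd homeomorphism from the unit sphere to $\partial K$. Put $h_l=\langle u_l,p(u_l)\rangle$, and choose $\epsilon_l\in(0,\epsilon]$ so small that the cap
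$$A_l=\{x\in K:\langle u_l,x\rangle\ge(1-2\epsilon_l)h_l\}$$
lies in the cone $\{tp(u):t>0,\ u\in D_l\}$. Then all the caps $\pm A_l$ are disjoint. The point $q_l=(1-\epsilon_l)p(u_l)$ is interior to $A_l$.

*Step 2: a convex set for each cap.* Fix $l$, write $a=a_l$ and $u=u_l$, and pick a unit normal $e\perp u$ at $a$. Give a vector the coordinates $(\xi,h,z,z')$, where $\xi\in\mathbb R^m$ is its component tangent to $M$ at $a$, and $h,z$ are its components along $u,e$.

For small $\varrho>0$, the part of $M-a$ within Euclidean distance $\varrho$ of the origin lies in a graph over $\Sigma=\{|\xi|\le\varrho\}$. On this graph $h=-f(\xi)$ and $z=W(\xi)$, where $f(0)=W(0)=0$, $\nabla f(0)=0$, and $f-\epsilon'|\xi|^2$ is convex for some $\epsilon'>0$. Apply Lemma 10 to $\Sigma,W,\epsilon'$, and set
$$\Psi=h+f(\xi)+P(\xi,z),\qquad C_l=\{x:|x|\le\varrho,\ \Psi(x)\le0\}.$$
The function $\Psi$ is convex and $\Psi(0)=0$. Since $P$ attains its minimum at the origin, $\nabla\Psi(0)=u$.

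Let $\zeta_j=t_je-\omega_ju$, which tends to $0$. If $b\in M$, $|b-a|\le\varrho/2$, and $b-a$ has tangent coordinate $\xi$, then
$$\Psi(b-a+\zeta_j)=P(\xi,W(\xi)+t_j)-\omega_j.$$
So for any disjoint finite sets $T,T'$ of such points, there are arbitrarily small $\zeta$ with
$$T-a+\zeta\subset C_l,\qquad(T'-a+\zeta)\cap C_l=\emptyset.\tag{2}$$

*Step 3: grafting.* As $R\to\infty$, $R\,\Psi((x-q_l)/R)\to\langle u,x-q_l\rangle$ uniformly on $K$. We can therefore choose $R_l\ge l$ such that $\mathrm{diam}(K)/R_l\le\varrho/4$, with the Euclidean diameter, and
$$\widehat C_l:=q_l+R_lC_l\ \supset\ \{x\in K:\langle u_l,x\rangle\le(1-2\epsilon_l)h_l\}.$$
Define
$$K'=K\cap\bigcap_l\big(\widehat C_l\cap-\widehat C_l\big).$$
This set is closed, convex and symmetric, and it contains $(1-2\epsilon)K$. The constraint $\pm\widehat C_l$ removes only points of $\pm A_l$. Since the caps are disjoint,
$$K'\cap A_l=\widehat C_l\cap A_l.\tag{3}$$

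*Step 4: the traces.* Let $I_l=\{b\in M:q_l+R_l(b-a)\in\mathrm{int}\,A_l\}$. This is a relatively open neighborhood of $a$, lying within Euclidean distance $\varrho/4$ of it. Given $F$ and $T\subset F\cap I_l$, let $T'=\{b\in F\setminus T:|b-a|\le\varrho/2\}$. Choose $\zeta$ as in (2), so small that $|\zeta|\le\min(\varrho/4,1/l)$ and $q_l+R_l(T-a+\zeta)\subset A_l$. The set
$$B=\{b:q_l+R_l(b-a+\zeta)\in K'\}$$
is a ball of the new norm. It contains $T$ by (2) and (3), and it misses $T'$ by (2). It misses the rest of $F$ because all its points satisfy $|b-a|\le\varrho/2$.

The center of $B$ is $a-\zeta-q_l/R_l$, which is within Euclidean distance $(1+\mathrm{diam}\,K)/l$ of $a_l$. Given $x$ and $r$, we take $I=I_l$ with $l$ large and $a_l$ close to $x$. ∎

*Proof of Theorem 4, part 1.* Take a norm from Lemma 11. Cover $M$ by finitely many balls $B(x_j,r/2)$ with $x_j\in M$, and let $I_j$ be the set that the lemma gives for $x_j$ and $r/2$. For some $c>0$, each event $\{x\in I_j,\text{ label }y\}$ has probability at least $2c$.

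Almost surely the sample points are distinct and, for all large $n$, each of these events occurs at least $\lceil cn\rceil$ times. Apply the lemma with $F$ the sample and $T$ its points in $I_j$ with label $y$. The center of the resulting ball is strictly closer to every point of $T$ than to any other sample point. This proves the first claim.

For $x\in\mu^\pm$, put $R_x=\mathrm{dist}(x,\mu^\mp\cup\mu^{1/2})$, which is positive by continuity of $\eta$. The triangle inequality gives $B(x,\kappa R_x/2)\subset V_x^\kappa$. So the classifier eventually takes both values on $V_x^\kappa$ whenever $\kappa R_x/2\ge r$. Its astuteness is then at most $\mu\{x:\kappa R_x/2<r\}$, which tends to $0$ with $r$. ∎

*Proof of Theorem 4, part 2.* Let $E_{n,j}$ be the following event. For every $x\in M$ and each label $y$, there is $x'$ with $|x-x'|<1/j$ such that at least $k_n$ sample points of label $y$ are strictly closer to $x'$ than all sample points of label $-y$.

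When this event holds, compactness of $M$ shows that finitely many points $x'$ witness it, through finitely many strict inequalities. So for a fixed sample, it holds for an open set of norms. By Fatou's lemma, $\Pr[E_{n,j}]$ is lower semicontinuous in the norm. The set $\mathcal O_j$ of norms for which $\Pr[E_{n,j}]>1-2^{-j}$ for some $n\ge j$ is therefore open. It is dense by the proof of part 1.

For a norm in $\bigcap_j\mathcal O_j$, choose corresponding sample sizes $n_j\ge j$. By the Borel–Cantelli lemma, almost surely $E_{n_j,j}$ holds for all large $j$. The astuteness tends to $0$ along $(n_j)$, as in part 1. ∎

### A.3 Proof of Theorem 5

Write points as $(\xi,z)\in\mathbb R^{d-1}\times\mathbb R$. In both parts, the data lies on copies of a graph
$$G=\{(u,W(u)):u\in S^{d-2}\},$$
where $W:S^{d-2}\to[0,1]$ is continuous. We choose $W$, a non-atomic probability measure $\mu_0$ on $G$, and an even convex function $\psi$ as follows.

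- **Part 1.** Let $W=0$, let $\mu_0$ be uniform, and let $\psi(z)=z^2$.
- **Part 2.** By (F5), there is a continuous $w:[-1,1]\to[0,1]$ whose graph over $[-\frac12,\frac12]$ has Hausdorff dimension greater than $s-(d-3)$. Let $W(u)=w(u_1)$. Deleting the coordinate $u_{d-1}$ maps $G$ onto a set containing the product of that graph with a $(d-3)$-dimensional cube. Thus $G$ has Hausdorff dimension greater than $s$, and by (F5) it carries an $s$-diffuse $\mu_0$. Let $\psi(z)=\chi(z-2)+\chi(-z-2)$.

*The norm.* Extend $W$ to $\Sigma=\{\frac12\le|\xi|\le1\}$ by $W(\lambda u)=\lambda W(u)$. Apply Lemma 10 with $\epsilon<\frac12$, and define
$$\Phi(\xi,z)=|\xi|^2+\psi(z)+P(\xi,z)+P(-\xi,-z).$$
This function is smooth, even and convex. It vanishes at the origin and tends to infinity at infinity. So $K=\{\Phi\le1\}$ is the unit ball of a smooth norm, and $G\subset K$ by property 2 of Lemma 10. In part 1, the Hessian of $\Phi$ is positive definite, so $K$ is positively curved. There the norm also tends to the Euclidean norm in $C^J(S^{d-1})$ as $\epsilon\to0$, by the implicit function theorem.

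*The traces.* For large $l$, define $\lambda_l\in[\frac12,1]$ by $\lambda_l^2=1-\omega_l-\psi(t_l)$. In both parts $\psi(\lambda_lW(u)+t_l)=\psi(t_l)$, so
$$\Phi\big(\lambda_lu,\lambda_lW(u)+t_l\big)=1-\omega_l+P\big(\lambda_lu,W(\lambda_lu)+t_l\big).$$
The left side is at most $1$ exactly when $(u,W(u))$ lies in the ball with center $(0,-t_l/\lambda_l)$ and radius $1/\lambda_l$.

Let $F\subset G$ be finite and $T\subset F$. Apply property 3 of Lemma 10 to the unions of the segments $[u/2,u]$ corresponding to $T$ and to $F\setminus T$. Taking $l$ large, we obtain a ball with trace $T$ on $F$, radius at most $2$, and center of norm at most $1$.

*The distribution.* Choose $b$ with $\|b\|>2+2/\kappa$. Let $\mu$ be the equal mixture of $\mu_0$ and its translate by $b$. Set $\eta=1-\nu$ on $G$ and $\eta=\nu$ on $G+b$. Each center above is within distance $2$ of all of $G$, and at distance more than $2/\kappa$ from $G+b$. So it lies in $V_x^\kappa$ for every support point $x\in G$, and its ball misses $G+b$.

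Almost surely, for all large $n$, the sample points are distinct and $G$ contains at least $\nu n/3$ of them with each label. Taking $T$ to be each of these two sets in turn shows that the classifier takes both values on $V_x^\kappa$, for all support points $x\in G$ and all $k\le\nu n/3$. The same argument applies to $G+b$. ∎

### A.4 A Counting Criterion and the Proof of Proposition 9

Say that $\mu$ has **few traces** if for every $R$ there is $C$ such that, with probability tending to $1$, the balls $B(x,r)$ with $|x|\le R$ and $r\le R$ have at most $n^C$ traces on the sample.

**Lemma 12.** *If $\mu$ has few traces and $(k_n)$ is admissible, then $k_n$-nearest neighbors is neighborhood consistent for $\mathcal D$.*

*Proof of Lemma 12 and Proposition 9.* Fix $\kappa$ and $x\in\mu^+$. It suffices to show that $f_n=+1$ on all of $V_x^\kappa$ with probability tending to $1$. Indeed, $\mu^-$ is symmetric, and on $\mu^{1/2}$ every classifier is astute with probability $\frac12$. Dominated convergence then gives $\mathbb EA_\kappa(f_n)\to A^*$, and $A_\kappa\le A^*$ gives convergence in probability.

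Let $O=\mu^-\cup\mu^{1/2}$, $R_x=\mathrm{dist}(x,O)$, $\gamma=(1-\kappa)R_x/6$ and $R'=R_x/(1-\kappa)$. Every $x'\in V_x^\kappa$ satisfies $R_x/2\le\mathrm{dist}(x',O)\le\|x-x'\|+R_x$. Hence
$$\mathrm{dist}(x',O)-\|x-x'\|>3\gamma,\qquad\|x-x'\|<R'.\tag{4}$$
For $j=1,2$, define the compact set
$$Q_j=\{p\in\mathrm{supp}\,\mu:\ \mathrm{dist}(p,O)\ge(3-j)\gamma,\ \|p-x\|\le2R'+j\gamma\}.$$
Then $x\in Q_1\subset Q_2$, and $\eta\ge\frac12+\Delta$ on $Q_2$ for some $\Delta>0$.

Cover $Q_1$ by finitely many balls of radius $\gamma/2$ centered in it. Each has positive mass and $k_n=o(n)$. So with probability tending to $1$, every point of $Q_1$ has $k_n$ sample points within distance $\gamma$. On this event, the $k_n$ nearest neighbors of any $x'\in V_x^\kappa$ are within $\|x-x'\|+\gamma$ of $x'$, and by (4) they lie in $Q_1$. The voters used by the relabeled rule then lie in $Q_2$.

The relabeled rule has at most $n$ sets of voters. For the ordinary rule, the voters are determined by the traces of the closed and open balls whose radius is the distance to the $k_n$-th neighbor. The open ball's trace is empty or is the trace of a smaller closed ball. So if $\mu$ has few traces, then with probability tending to $1$ there are $n^{O(1)}$ sets of voters as $x'$ ranges over $V_x^\kappa$.

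None of these events involves the labels. Conditionally on the points, Hoeffding's inequality shows that $k_n$ given voters in $Q_2$ have a nonpositive label sum with probability at most $e^{-2\Delta^2k_n}$. Since $k_n/\log n\to\infty$, a union bound finishes the proof. ∎

### A.5 Proof of Theorem 6

By Lemma 12, it suffices to show that $\mu$ has few traces. Fix $R$. Constants $c,C$ and the notation $O(\cdot)$ may depend on $R$, $\mu$ and the norm. Write $N=\|\cdot\|$ and $\Lambda=\max_{|e|=1}N(e)$.

Let $\tau>0$ be small and put $\delta=\tau^3$. For $|x|\le R$ and $\tau\le r\le R$, the **cell** of $(x,r)$ consists of the balls $B(x',r')$ with $|x'-x|\le\delta$ and $|r'-r|\le\delta$. These balls all agree outside the shell
$$Z=\{p:|N(p-x)-r|\le(1+\Lambda)\delta\}.$$
For $p\in Z$, let $\mathcal G(p)$ be the set of all subgradients of $N$ at points within Euclidean distance $\delta$ of $p-x$. Given a Euclidean unit vector $w=(v,\lambda)\in\mathbb R^d\times\mathbb R$, call $p\in Z$ **ambiguous** for the cell and $w$ if
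$$\mathrm{diam}\,\mathcal G(p)>\tau\qquad\text{or}\qquad|\langle g,v\rangle+\lambda|\le2\tau\ \text{ for some }g\in\mathcal G(p).$$
Informally, these are the points for which it is unclear whether moving the center and radius in direction $w$ brings the point into the ball or pushes it out.

**Lemma 13.** *In each case of Theorem 6, there is $\beta>0$ such that, for all small $\tau$, all cells and all $w$, the ambiguous points have mass at most $C\tau^\beta$.*

*Proof. Case 1.* The $\delta$-neighborhood of $Z$ has volume $O(\delta)$. So $Z$ is covered by $O(\delta^{1-d})$ balls of radius $\delta$, and $\mu(Z)=O(\delta^{s-d+1})$.

*Case 2.* Let $K$ be the unit ball and $\mathbf n$ its outer unit normal. The gradient $\nabla N$ is $C^1$ and homogeneous of degree zero, and $|p-x|\ge c\tau$ on $Z$. Hence $\mathrm{diam}\,\mathcal G(p)=O(\delta/\tau)\le\tau$.

For $u\in\partial K$ we have $\nabla N(u)=\mathbf n(u)/\langle\mathbf n(u),u\rangle$. So if $p$ is ambiguous, the point $u=(p-x)/N(p-x)$ satisfies
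$$|\langle\mathbf n(u),v+\lambda u\rangle|\le C\tau.$$
The left side is Lipschitz in $u$. By Lemma 15, the $\tau$-neighborhood in $\partial K$ of the set of such $u$ therefore has area $O(\tau)$. Taking a maximal $\tau$-separated subset, we cover this set by $O(\tau^{2-d})$ balls of radius $\tau$. Since $p=x+ru+O(\delta)$, the ambiguous points have mass $O(\tau^{s-d+2})$.

*Case 3.* Let $M$ be the hypersurface and $\mathbf n$ its unit normal, and put $\tau'=\tau^{5/4}$. We first discard the points where the sphere crosses $M$ transversally.

Cover $M$ by finitely many $C^2$ graph charts $\xi\mapsto p(\xi)$ over closed cubes. In one chart, fix a coordinate $j$ and a sign. Let $E$ be the set of $\xi$ such that $p(\xi)\in Z$ and $\pm\langle g,\partial_jp(\xi)\rangle\ge\tau'$ for some $g\in\mathcal G(p(\xi))$. For $\xi\in E$ and $t>0$, the subgradient inequality gives
$$N\big(p(\xi\pm te_j)-x\big)\ge r-C\delta+\tau't-Ct^2.$$
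So two points of $E$ on a line parallel to $e_j$ are at distance at most $C\delta/\tau'$ or at least $c\tau'$. By Fubini's theorem, $E$ has measure $O(\delta/\tau'^2)=O(\tau^{1/2})$. We discard the images of all these sets.

For a remaining $p\in Z\cap M$, every $g\in\mathcal G(p)$ has the form $g=\alpha\,\mathbf n(p)+O(\tau')$, with $|\alpha|\le\Lambda$. Put $q=(p-x)/r$, which is bounded. By (F2), $\langle g,q\rangle=1+O(\delta/r)$, and so $\alpha\langle\mathbf n(p),q\rangle=1+O(\tau')$. It follows that $|\langle\mathbf n(p),q\rangle|\ge c$ and
$$g=\frac{\mathbf n(p)}{\langle\mathbf n(p),q\rangle}+O(\tau').$$
Thus $\mathrm{diam}\,\mathcal G(p)\le\tau$. If $p$ is ambiguous, then
$$|\langle\mathbf n(p),v'+\lambda'p\rangle|\le C\tau,\qquad\text{where }\lambda'=\lambda/r,\quad v'=v-\lambda'x.$$
Since $(v,\lambda)=(v'+\lambda'x,\lambda'r)$ is a unit vector, $|(v',\lambda')|\ge c$. By (F3), each of the finitely many components of $M$ bounds a positively curved body. Lemma 15 shows that these points have area, and hence mass, $O(\tau)$. ∎

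**Lemma 14.** *Suppose the balls of a cell shatter $L(d+2)$ points. Then there is a unit vector $w$ such that $L$ of these points are ambiguous for every unit $w_0$ with $|w_0-w|\le\tau/(1+\Lambda)$.*

*Proof.* The points $p_i$ all lie in $Z$. Pick $g_i\in\mathcal G(p_i)$, and split the points into $L$ groups of size $d+2$. In each group, the vectors $(g_i,1)\in\mathbb R^{d+1}$ satisfy a nontrivial relation $\sum_i\alpha_i(g_i,1)=0$. Put $\epsilon_i=1$ if $\alpha_i\ge0$, and $\epsilon_i=-1$ otherwise.

The cell contains a ball $B(x',r')$ with trace $\{p_i:\epsilon_i=1\}$, and a ball $B(x'',r'')$ with the complementary trace. For every $i$,
$$\epsilon_i\Big[\big(r'-N(p_i-x')\big)-\big(r''-N(p_i-x'')\big)\Big]>0.$$
Let $w=(v,\lambda)$ be the unit vector in the direction of $(x'-x'',r'-r'')$. By the mean value property in (F2), there are $g_i'\in\mathcal G(p_i)$ with $\epsilon_i(\langle g_i',v\rangle+\lambda)>0$.

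In each group, however, $\sum_i|\alpha_i|\,\epsilon_i(\langle g_i,v\rangle+\lambda)=0$. So some index in the group has $\epsilon_i(\langle g_i,v\rangle+\lambda)\le0$. For that index, either $|g_i-g_i'|>\tau$ or $|\langle g_i,v\rangle+\lambda|\le\tau$. As $|(g_i,1)|\le1+\Lambda$, the point $p_i$ is ambiguous for $w_0$ in both cases. ∎

*Proof of Theorem 6.* Set $\tau=n^{-a}$ with $a=\max(3,2/\beta)$. In all three cases $\mu$ is $1$-diffuse. So two sample points lie within distance $2\tau$ of each other with probability $O(n^2\tau)=o(1)$. Outside this event, balls of radius below $\tau$ have at most $n+1$ traces.

Cover the remaining balls by $O(\tau^{-3(d+1)})$ cells. Take a $\tau/(1+\Lambda)$-net of unit vectors $w_0$, of size $O(\tau^{-d})$. By Lemma 13 and $n\le\tau^{-\beta/2}$, the probability that some cell and some $w_0$ have $L$ ambiguous sample points is at most
$$C\tau^{-(4d+3)}(Cn\tau^\beta)^L\le C^{L+1}\tau^{\beta L/2-(4d+3)}.$$
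This tends to $0$ for a fixed integer $L>2(4d+3)/\beta$.

By Lemma 14, with probability tending to $1$ no cell shatters $L(d+2)$ sample points. By (F1), each cell then has at most $(n+1)^{L(d+2)}$ traces. There are $n^{O(1)}$ cells, so $\mu$ has few traces. ∎

### A.6 Proof of Theorem 8

Condition 3 implies condition 2 by (F1) and Lemma 12, and condition 2 trivially implies condition 1. Now suppose that the balls have infinite VC dimension, and let $1\le k_n\le n$ be arbitrary. We construct a distribution on which the algorithm fails.

First suppose $k_n\ge cn$ infinitely often, for some $0<c\le1$. Take two atoms with opposite deterministic labels, the positive one of mass $c/4$. Along these $n$, the classifier is identically $-1$ with probability tending to $1$, so it is not consistent.

Otherwise $k_n/n\to0$. Let $w_l=2^{-l-2}$ for $l\ge1$, and choose increasing $n_l$ with $w_ln_l\ge8(k_{n_l}+l)$. Fix $e$ with $\|e\|=1$, and consider the disjoint balls $U_l=B(4^{-l}e,4^{-l-1})$. Choose a shattered set $F_l$ of size $n_l^3$. After scaling and translating, $U_l$ contains both $F_l$ and a finite family of balls that shatters it.

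Let $\mu$ spread mass $w_l$ uniformly over each $F_l$, and put mass $\frac14$ at $0$ and $\frac12$ at $-e$. Set $\eta(-e)=0$, and $\eta=\frac34$ on the rest of the support. This function is continuous on the support.

Take $n=n_l$. The probability that some point of $F_l$ is sampled twice is at most $1/n$. The number of negative samples in $F_l$ is binomial with mean $w_ln/4\ge2(k_n+l)$. So with probability tending to $1$, the samples in $F_l$ are distinct and at least $k_n$ of them are negative. Some ball inside $U_l$ then contains these negative samples and no other samples, and its center is classified as $-1$.

For any $\kappa$, we have $U_l\subset V_0^\kappa$ once $l$ is large. The classifier is then not astute at $(0,+1)$, so
$$A_\kappa\le A^*-\tfrac14\left(\tfrac34-\tfrac14\right)=A^*-\tfrac18.$$
Thus condition 1 fails.

Finally, let $d\ge3$. Apply part 2 of Theorem 4 to two disjoint noisy circles with $k_n=\lceil\sqrt n\rceil$. It shows that a typical norm violates condition 2, and hence all three conditions. ∎

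## Appendix B: Standard Facts and a Technical Lemma

**(F1)** A family of subsets of an $n$-point set with VC dimension at most $v$ has at most $(n+1)^v$ members (Sauer's lemma; see [8]).

**(F2)** Every subgradient $g$ of a norm $N$ at $z$ satisfies $\langle g,z\rangle=N(z)$ and $|g|\le\max_{|e|=1}N(e)$. For any $z,z'$, we have $N(z)-N(z')=\langle g,z-z'\rangle$ for some subgradient $g$ at a point of the segment $[z,z']$.

**(F3)** For $d\ge3$, a compact connected $C^2$ hypersurface in $\mathbb R^d$ without boundary, whose second fundamental form is everywhere definite, bounds a convex body (Hadamard's theorem).

**(F4)** Let $K$ be positively curved, with the origin in its interior and outer unit normal $\mathbf n$. Then its polar body $K^\circ$ is positively curved, and $p\mapsto\mathbf n(p)/\langle\mathbf n(p),p\rangle$ is a $C^1$ diffeomorphism from $\partial K$ to $\partial K^\circ$. Moreover, there is $\varrho$ such that, for every $p\in\partial K$, the Euclidean ball of radius $\varrho$ centered at $p-\varrho\,\mathbf n(p)$ contains $K$ (Blaschke's rolling theorem). See [16, §§2.5 and 3.2].

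**(F5)** There are continuous functions on an interval whose graphs have Hausdorff dimension arbitrarily close to $2$ [2]. A compact set of Hausdorff dimension greater than $s$ carries an $s$-diffuse probability measure (Frostman's lemma; see [14]).

The last lemma bounds the area of a thickened silhouette.

**Lemma 15.** *Let $d\ge3$, and let $K\subset\mathbb R^d$ be a positively curved body with outer unit normal $\mathbf n$. There is $C$ such that, for every unit vector $(v,\lambda)$ and every $\tau>0$, the set*
$$\{p\in\partial K:|\langle\mathbf n(p),v+\lambda p\rangle|\le\tau\}$$
*has area at most $C\tau$.*

*Proof.* We may assume that $\tau$ is small. We may also assume that the origin is interior to $K$, since a translation acts on $(v,\lambda)$ by a fixed invertible linear map.

The diffeomorphism in (F4) sends our set into $\{q\in\partial K^\circ:|\langle q,v\rangle+\lambda|\le C\tau\}$, which is empty unless $|v|\ge c$. So it suffices to show that a slab of width $O(\tau)$ meets $\partial K^\circ$ in area $O(\tau)$.

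Let $h=\langle\cdot,v/|v|\rangle$ have range $[h_-,h_+]$ on $K^\circ$. Fix a level $b\in(h_-,h_+)$, and put $t=\min(h_+-b,\,b-h_-)$. Let $\varrho$ be the radius given by (F4) for $K^\circ$.

At a boundary point of level $b$, let $\phi$ be the angle between the normal and $v$. The enclosing ball at that point gives
$$t\le\varrho(1-|\cos\phi|)\le\varrho\sin^2\phi.$$
So the gradient of $h$ along $\partial K^\circ$, whose length is $\sin\phi$, has length at least $\sqrt{t/\varrho}$.

The enclosing ball at the nearer extremum of $h$ shows that $K^\circ\cap\{h=b\}$ lies in a $(d-1)$-dimensional ball of radius $\sqrt{2\varrho t}$. Surface area is monotone under inclusion of convex bodies, so the boundary of this section has $(d-2)$-dimensional measure $O(t^{(d-2)/2})$.

By the coarea formula, the area of $\partial K^\circ$ per unit height is $O(t^{(d-3)/2})$. This is bounded because $d\ge3$. ∎
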